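\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\HF}{\widehat{F}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\META}{\mathsf{META}}
\newcommand{\EPOCH}{\mathsf{EPOCH}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Br}{Br}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

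\title{Private Non-smooth Empirical Risk Minimization\\ in $\Theta(N\log\log N)$ Gradient Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case gradient complexity of differentially private Empirical Risk
Minimization (ERM) for $N$ non-smooth convex losses. For $\delta\le N^{-\Omega(1)}$ and in
every dimension $d$, our algorithm attains the optimal excess empirical risk
$O(\sqrt{d\log(1/\delta)}/(\epsilon N))$ with $O(N\log\log N)$ gradient queries. The same
number suffices for the optimal rate under strong convexity. For constant $\epsilon$, the
earlier bounds were $O(N^{3/2}/d^{1/8}+N^2/d)$, by Kulkarni, Lee and Liu, and
$\widetilde O(N^{4/3}+N^2/d)$, by Carmon et al. We also prove that $\Omega(N\log\log N)$
queries are necessary, already in polylogarithmic dimension. Thus no algorithm attains the
optimal risk in all dimensions with a linear number of queries.
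\end{abstract}

\tableofcontents

\section{Introduction}

Fitting a convex model to sensitive data is a basic task in differential privacy. Its best
possible accuracy is well understood, and this paper asks how many gradients are needed to
reach it. In Empirical Risk Minimization (ERM), the input consists of a closed convex set
$\K\subset\R^d$ of diameter $D$, a family of convex $G$-Lipschitz losses
$\{f(\cdot,x)\}_{x\in\Xi}$, and a data set $S=(x_1,\dots,x_N)$. The task is to
\[
 \text{minimize}\quad \HF(\omega)=\frac1N\sum_{i=1}^N f(\omega,x_i)
 \quad\text{over}\quad\omega\in\K .
\]
Write $\HF^*$ for the minimum, and put
\[
 \rho=\frac{\sqrt{d\log(1/\delta)}}{\epsilon N}.
\]
In the usual range of parameters, the optimal excess risk under
$(\epsilon,\delta)$-differential privacy is $\Theta(GD\rho)$, and it is
$\Theta(G^2\rho^2/\mu)$ for $\mu$-strongly convex losses \cite{bst14,su16}.

Without smoothness, noisy stochastic gradient descent reaches this accuracy with $O(N^2)$
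queries \cite{bst14,bfgt20}. Kulkarni, Lee and Liu \cite{kll21} and Asi et al.\
\cite{afkt21} gave the first subquadratic algorithms. Carmon et al.\ \cite{cjj23} lowered the
exponent by ball acceleration, at the price of logarithmic factors in the risk.
Table~\ref{tab} lists these bounds. On the other side, Menart and Nikolov \cite{mn25} showed
that a private algorithm with excess risk $\alpha GD$ needs
$\widetilde\Omega(\sqrt d/\alpha+\min\{\alpha^{-2},N\})$ queries. At $\alpha=\rho$ this is at
most linear in $N$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Excess Empirical Risk & Gradient Complexity\\ \hline
\cite{bst14} & $\widetilde O(GD\rho)$ & $O(N^2)$\\
\cite{bfgt20} & $O(GD\rho)$ & $O(N^2)$\\
\cite{afkt21} & $O(GD\rho)$ & $\widetilde O(N^2/\sqrt d)$\\
\cite{kll21} & $O(GD\rho)$ & $O(N^{3/2}/d^{1/8}+N^2/d)$\\
\cite{cjj23} & $\widetilde O(GD\rho)$ & $\widetilde O(N^{4/3}+N^2/d)$\\ \hline
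Theorem~\ref{thm:main} & $O(GD\rho)$ & $O(N\log\log N)$\\
Corollary~\ref{cor:tight} & $O(GD\rho)$ & $\Omega(N\log\log N)$ for the worst $d$\\ \hline
\end{tabular}
\caption{Private ERM for non-smooth convex losses, with constant $\epsilon$ and
$\delta=N^{-\Theta(1)}$.}
\label{tab}
\end{table}

\subsection{Our Contributions}

Let $\K_r$ be the set of points within distance $r$ of $\K$. Our first theorem has the
hypotheses and the risk bounds of \cite[Theorem 1.1]{kll21}.

\begin{theorem}[DP-ERM]\label{thm:main}
Let $0<\epsilon,\delta\le1/2$, and let the losses be convex and $G$-Lipschitz on $\K_r$, where
$r=D\rho$. There is an $(\epsilon,\delta)$-differentially private algorithm that always makes
\[
 O\left(N\log\log N+\epsilon N\sqrt{\frac{\log N}{\log(1/\delta)}}\right)
\]
gradient queries and returns $\omega\in\K$ with $\E[\HF(\omega)-\HF^*]=O(GD\rho)$. If the losses
are also $\mu$-strongly convex, the same number of queries gives
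$\E[\HF(\omega)-\HF^*]=O(G^2\rho^2/\mu)$.
\end{theorem}

The second term is $O(\epsilon N)$ when $\delta\le N^{-\Omega(1)}$. The first term cannot be
improved, even by an algorithm that is not private.

\begin{theorem}[Lower bound]\label{thm:lower}
There is $c>0$ such that, for all large $N$, all $d\ge\log^2N$ and all $G,D>0$, some convex set
$\K\subset\R^d$ of diameter $D$ has the following property. Suppose a randomized algorithm
makes at most $cN\log\log N$ queries in expectation, each returning the value and a subgradient
of one loss at any point of $\R^d$. Then for some $N$ convex $G$-Lipschitz losses its output
$\omega\in\K$ satisfies
\[
 \E[\HF(\omega)-\HF^*]\ge GD\,e^{\sqrt{\log N}}/N .
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $\epsilon\le1/2$ be constant, $\delta=N^{-\Theta(1)}$, and
$\log^2N\le d\le e^{\sqrt{\log N}}$. Then the gradient complexity of private ERM at the optimal
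excess risk is $\Theta(N\log\log N)$, both for convex and for strongly convex losses.
\end{corollary}

These results count queries. Given projections onto $\K$, the remaining work of the algorithm
is polynomial in $N$, but we do not claim that it is nearly linear. We do not claim tightness
for every $d$. When $\epsilon$ is polynomially small, the bounds of \cite{kll21,cjj23} can be
sublinear in $N$, and are then smaller than ours.

\subsection{Our Techniques}

The algorithm approximately samples from a regularized Gibbs distribution, as in
\cite{gll22}, and lowers the temperature geometrically, as in simulated annealing
\cite{kv06}. It moves a particle with momentum, and each gradient query gives the particle a
small kick. There are three issues to resolve.

\paragraph{Hiding the kicks.}
The position is a sum of $O(\log N)$ noisy oscillators, one for each dyadic time scale. The
trajectory is then a function of a tree mechanism \cite{dnpr10,css11}. The times at which a
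sample is used are random, and this removes nearly all the logarithmic cost of the tree.

\paragraph{Removing the sampling error.}
Stochastic kicks heat the particle, which is why accuracy $\alpha$ normally costs
$\alpha^{-2}$ queries. This is the term $N^2/d$ in Table~\ref{tab}. We multiply each kick by a
weight close to $1$ that depends on the velocity. The weight cancels the heating up to an
inverse polynomial error.

\paragraph{Using few full passes.}
The weights bias the force. We control the bias by subtracting gradients stored at an anchor
point, as in SVRG \cite{jz13}, and by adding to the objective a small multiple of the Bregman
divergence of $\HF$ from the anchor. No smoothness is needed. With about $N$ queries, an anchor
of relative error $\alpha$ is replaced by one of relative error about $\sqrt{\alpha\rho}$. So
$O(\log\log N)$ anchors suffice.

\medskip
The lower bound follows a similar recursion. A hidden direction is the sum of $m$ vectors held
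by $m$ unknown samples, and finding it takes $\Omega(N)$ queries. Moving along it gains
$\sqrt m/N$. This gain pays for activating a new group of far fewer than $\sqrt m$ samples,
which hides the next direction.

\subsection{Related Work}

Choquette-Choo et al.\ \cite{cgst23} showed that shuffling reduces the noise overhead of the
non-adaptive binary tree mechanism to $O(\sqrt{\log\log(1/\delta)})$.
Theorem~\ref{thm:meta} is an adaptive statement of this kind for Poisson sampling, and we prove
it directly. Langevin thermostats with several time scales come from molecular dynamics
\cite{cbp09}. Velocity jumps that preserve a Gibbs law, including versions with subsampling
and control variates, appear in \cite{bfr19,mrz23}. Our kicks are of this type, but privacy
requires them to be uniformly small. The Brenier map argument in Lemma~\ref{lem:contract} is a
multi-scale version of the entropy method of Lu \cite{lu26}; see also \cite{ll26}.

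Hidden chains of directions are standard in lower bounds for finite sums \cite{ws16}. The
superlinear bounds there use dimensions in which privacy already rules out the accuracy
considered. Menart and Nikolov \cite{mn25} also prove stronger lower bounds for algorithms that
see gradients only through a private oracle. Our algorithm correlates its noise across queries
and is not of that form.

\subsection*{Road map}
Section~\ref{sec:prel} collects the tools. Section~\ref{sec:meta} describes the private
dynamics, whose privacy proof is in Appendix~\ref{app}. Section~\ref{sec:erm} proves
Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prel}

Norms are Euclidean. The letters $C$ and $c$ denote positive absolute constants that may change
from line to line.

\subsection{Convex Optimization}

Write $f_i=f(\cdot,x_i)$, fix a minimizer $\omega^*\in\K$ of $\HF$, and let $\proj$ be the
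projection onto $\K$. A query at a point $\omega$ with $\dist(\omega,\K)<r$ returns a
subgradient $\nabla f_i(\omega)$,which is a fixed measurable function of $(\omega,x_i)$. In the analysis we extend $f_i$ to
$\R^d$ by $\inf_{y\in\K_r}\{f_i(y)+G\|\omega-y\|\}$. The extension is convex and $G$-Lipschitz,
and has the same subgradients in the interior of $\K_r$.

\begin{definition}[Bregman divergence and gap]
Let $\Br_i(y,\omega)=f_i(y)-f_i(\omega)-\ip{\nabla f_i(\omega)}{y-\omega}\ge0$ and
$\Br=\frac1N\sum_i\Br_i$. For $a\in\R^d$ let
\[
 \gap(a)=\HF(\proj a)-\HF^*+\Br(\omega^*,a).
\]
\end{definition}

\subsection{Differential Privacy}

\begin{definition}[Differential privacy]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and
all $S,S'$ that differ in one entry.
\end{definition}

We use three standard facts \cite{dr14}. Post-processing preserves privacy. The parameters
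$\epsilon$ and $\delta$ add under adaptive composition. Adding $\N(0,\sigma^2I)$ to a statistic
of $\ell_2$ sensitivity $s$ is $(Cs\sqrt L/\sigma,e^{-L})$-DP for $L\ge1$, provided the first
parameter is at most $1$.

\subsection{Entropy and Transport}

The Donsker--Varadhan inequality states that
\begin{equation}\label{eq:dv}
 \E_\nu g\le\KL(\nu\|\pi)+\log\E_\pi e^g .
\end{equation}
Let $Y\in\R^n$ have law $\nu$, and let $H=\KL(\nu\|\N(0,I))$. Linear and quadratic choices of
$g$ give, for every $A\succ0$,
\begin{equation}\label{eq:gauss}
 \|\E Y\|^2\le2H,\qquad \E\,Y^\top(I-A)Y\le2H-\log\det A,\qquad \E\|Y\|^2\le4H+2n .
\end{equation}
The Gaussian log-Sobolev inequality is $\E_\nu\|\nabla\log(d\nu/d\N(0,I))\|^2\ge2H$.

\begin{theorem}[Brenier, McCann; see {\cite[Chapters 2 and 4]{vil03}}]\label{thm:brenier}
Let $\nu$ and $\pi$ be probability densities on $\R^n$, where $\nu$ has finite second moment
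and $\pi$ has bounded support. There is a convex Lipschitz function $\Phi$ on $\R^n$ whose
gradient pushes $\nu$ forward to $\pi$. Moreover $\nu=\pi(\nabla\Phi)\det\nabla^2\Phi$ holds
$\nu$-almost everywhere, where $\nabla^2\Phi$ is the absolutely continuous part of the Hessian.
\end{theorem}

\section{A Meta Algorithm with a Private Trajectory}\label{sec:meta}

Fix $L\ge1$ and an integer $J\ge2$, and let $\gamma=200$. For $1\le j\le J$ define
\[
 \Theta=\sum_{i=1}^J\frac1{\min\{i,L\}},\qquad
 \theta_j=\max\Big\{\frac1{j^2},\frac1{\Theta\min\{j,L\}}\Big\},\qquad
 b_j=\sqrt{\theta_j/d},\qquad \gamma_j=2^{j-1}\gamma .
\]
Then $\theta_j\le\theta_1=1$, $b^2:=\sum_jb_j^2\le3/d$, and $L\Theta\le L(1+\log J)+J$.
For $X=(X_1,\dots,X_J)\in\R^{Jd}$ write $\B X=\sum_jb_jX_j$. Consider the oscillators
\begin{equation}\label{eq:sde}
 dX_j=P_j\,dt,\qquad dP_j=-(\gamma_j^2X_j+2\gamma_jP_j)\,dt+2\sqrt{\gamma_j}\,dW_j,
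\end{equation}
driven by independent Brownian motions in $\R^d$. Their stationary law is
$\Gamma=\Gamma_X\otimes\N(0,I)$, where $\Gamma_X=\bigotimes_j\N(0,\gamma_j^{-2}I)$. Under this
law, $\B X\sim\N(0,\sigma_0^2I)$ with $1\le\gamma^2d\sigma_0^2\le4/3$.

A \emph{kick} $k\in\R^d$ replaces $P$ by $P-\B^\top k$. After time $t$ it has changed $\B X$ by
$-h(t)k$, where
\[
 h(t)=\sum_jb_j^2\,te^{-\gamma_jt}.
\]
Fix a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The
algorithm uses $\tilde h(t)=\chi(2^Jt)h(t)$, which equals $h(t)$ for $t\ge2^{1-J}$.

\begin{algo}[$\META$]
The input is a point $\omega_{\rm in}$, rates $\lambda$ and $\lambda_0$, a data rule
$k(x,\omega,v)\in\R^d$, and a public rule $k_0(\omega)\in\R^d$.
\begin{enumerate}
\item On $[0,1]$, draw a Poisson clock of rate $\lambda/N$ for each sample and a public clock of
rate $\lambda_0$, all independent. If the sample clocks ring more than $2\lambda+J$ times in
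total, return $\omega_{\rm in}$.
\item Draw $(X(0),P(0))$ from $\Gamma$ conditioned on $\B X(0)=\omega_{\rm in}$. Let
$\xi(t)=\B X(t)$ for the solution of \eqref{eq:sde} without kicks.
\item Process the ring times $u$ in increasing order, maintaining
\[
 \omega(t)=\xi(t)-\sum_{u<t}\tilde h(t-u)\,k_u .
\]
Here $k_u=k(x_i,\omega(u),\dot\omega(u))$ if sample $i$ rings at $u$, and $k_u=k_0(\omega(u))$
if the public clock rings.
\item Return $\omega(\tau)$, where $\tau\in[0,1]$ is independent with density $3(1-t)^2$.
\end{enumerate}
\end{algo}

Only finitely many values of the Gaussian process $(\xi,\dot\xi)$ are needed.

\begin{theorem}\label{thm:meta}
Suppose $\|k(x,\omega,v)\|\le4\eta$ for all arguments, where $\eta\le c\sqrt{d/(L\Theta)}$. Then
$\META$ is $(\epsilon',(e^{\epsilon'}-1)e^{-L})$-DP with
$\epsilon'=C\lambda\eta\sqrt{L/d}/N$.
\end{theorem}

\section{Differentially Private ERM}\label{sec:erm}

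We first construct the weighted kick. We then use it to improve an anchor once, and finally
iterate.

\subsection{A Kick That Does Not Heat}

Let $\nn$ be the standard normal density on $\R$. The next lemma concerns the coordinate $p$ of
the momentum along the kick. The term $sp$ will account for the change in potential energy. For
the plain shift $T(p)=p-s$, Jensen's inequality bounds the left side of \eqref{eq:kick} by
$s^2/2$. A small correction does much better.

\begin{lemma}\label{lem:kick}
There is $c_0>0$ such that the following holds for $z\ge1$ and $0<s\le c_0/z$. There is an
increasing bi-Lipschitz map $T(p)=p-s\,w_{s,z}(p)$ of $\R$ with $|w_{s,z}-1|\le sz$ such that
every probability density $q=g\nn$ of finite relative entropy satisfies
\begin{equation}\label{eq:kick}
 \int q(p)\Big[\log\frac{g(T(p))}{g(p)}+sp\Big]dp\le e^{-z^2/8}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar y$ be the point of $[-z,z]$ nearest to $y$. Define $\Delta=\Delta(y)\in(0,2s)$ by
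\[
 \int_0^{\Delta}e^{-\bar yt-t^2/2}\,dt=s .
\]
The exponent is $O(c_0)$ for $t\le2s$. So $\Delta$ exists, and Taylor expansion and implicit
differentiation give
\begin{equation}\label{eq:Delta}
 \Delta=s+\tfrac12s^2\bar y+O(s^3(1+\bar y^2)),\qquad 0\le\Delta'\le s^2 .
\end{equation}
Let $T$ be the inverse of $y\mapsto y+\Delta(y)$. The bound on $w_{s,z}$ follows from
\eqref{eq:Delta}.

From now on $p=y+\Delta(y)$. Put
\[
 A(y)=\frac{\nn(p)(1+\Delta'(y))}{\nn(y)},\qquad
 R(p)=\frac{q(y)}{q(p)(1+\Delta'(y))},\qquad
 \psi(y)=e^{(\bar y^2-z^2)/8}.
\]
Then $g(y)/g(p)=RA$. For $|y|<z$, differentiating $\int_y^{y+\Delta}\nn=s\,\nn(y)$ shows that
$A(y)=1-sy$. For $|y|\ge z$ we have $\psi(y)=1$. Average the inequalities $\log(RA)\le RA-1$ and
$\log(RA)\le R-1+\log A$ with weights $1-\psi(y)$ and $\psi(y)$. This gives
\[
 \log(RA)\le R\,\big[1-sy(1-\psi(y))\big]-1+\psi(y)\log A(y).
\]
The bracket is nonnegative, and $q(p)R(p)\,dp=q(y)\,dy$ wherever $q(p)>0$. Hence the left side
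of \eqref{eq:kick} is at most $\int q(p)\,[sp\,\psi(p)+\psi(y)\log A(y)]\,dp$. The expression in
this last bracket equals
\[
 \psi(y)\Big[(s-\Delta)p+\tfrac12\Delta^2+\log(1+\Delta')\Big]+sp\,\big(\psi(p)-\psi(y)\big).
\]
By \eqref{eq:Delta}, the first summand is at most
$s^2\psi(y)[\frac32-\frac12y\bar y+O(c_0)(1+y\bar y)]$. Since
$|\log\psi(p)-\log\psi(y)|\le\Delta(|\bar y|+\Delta)/4=O(c_0)$, the second is at most
$s^2\psi(y)[\frac14y\bar y+O(c_0)(1+y\bar y)]$. For small $c_0$ the sum is at most
\[
 s^2\psi(y)\,(2-\bar y^2/5)\le2s^2e^{(10-z^2)/8}\le e^{-z^2/8}. \qedhere
\]
\end{proof}

\subsection{Improving an Anchor}

\subsubsection{Algorithm}

In this subsection $G=1$ and $0\in\K$. We are given $\alpha,\kappa\in(0,1]$, $L\ge1$, and an
anchor $a$ with $\dist(a,\K)<r$. Let $\bar N\ge2$ be an upper bound on
$d,L,D,r,1/r,1/\alpha$ and $1/\kappa$. For a small constant $c_1$ and a large constant $C_1$, set
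\[
 J=\lceil C_1\log\bar N\rceil,\qquad \Lambda=2^{J/10},\qquad z=\sqrt{8J},\qquad
 \eta=c_1\min\Big\{\kappa\sqrt{d/J},\ \sqrt{d/(L\Theta)}\Big\}.
\]

\begin{algo}[$\EPOCH$]\leavevmode
\begin{enumerate}
\item Query and store $\nabla f_i(a)$ for all $i$. Let $\hat g$ be the projection of
$\nabla\HF(a)+\N(0,\alpha^2I/d)$ onto the unit ball.
\item Draw $\omega_0\sim\N(0,\sigma_0^2I)$. For $l=1,\dots,J$, let $\beta=\beta_l=2^{l-J}d/\alpha$,
and obtain $\omega_l$ by running $\META$ from $\omega_{l-1}$ with the following rules.
\begin{itemize}
\item The data rate is $\lambda=(1+\kappa)\beta/\eta$. With $u=\nabla f_i(\omega)-\nabla f_i(a)$,
the kick of sample $i$ is
\[
 \eta\,w_{s,z}(p)\,u,\qquad\text{where}\quad s=\eta b\|u\|,\quad p=\frac{\ip uv}{b\|u\|}.
\]
The kick is $0$ if $u=0$. If $\dist(\omega,\K)\ge r$, it is $0$ and no query is made.
\item The public rate is $\lambda_0=\beta\Lambda^3$, and
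$k_0(\omega)=\Lambda^{-3}(\hat g+\Lambda\nabla\dist(\omega,\K))$.
\end{itemize}
\item Return $a^+=\omega_J$ if $\dist(\omega_J,\K)<r$, and $a^+=0$ otherwise.
\end{enumerate}
\end{algo}

Since $\|u\|\le2$, a small $c_1$ gives $sz\le\min\{c_0,\kappa/8\}$. So Lemma~\ref{lem:kick}
applies, every weight is within $\kappa/8$ of $1$, and every data kick has norm at most $4\eta$.

\begin{theorem}\label{thm:epoch}
There is an absolute constant $C_*\ge1$ such that
\[
 \E\gap(a^+)\le C_*\big(\alpha(1+\|\omega^*\|^2)+\kappa\Br(\omega^*,a)\big).
\]
$\EPOCH$ is $(\epsilon_0,3e^{-L})$-DP with $\epsilon_0=C\sqrt{dL}/(\alpha N)$, provided
$\epsilon_0\le1$. Its number of queries is
\[
 N+O\Big(\frac{\sqrt{dJ}}{\kappa\alpha}+\frac{\sqrt{dL\log J}}{\alpha}+J^2\Big).
\]
\end{theorem}

\subsubsection{Utility and Privacy}

We first analyze an \emph{ideal run}. It uses $h$ in place of $\tilde h$, has no limit on the
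number of rings, and queries the extended losses everywhere. In each phase of the ideal run,
$\omega=\B X$ and $v=\B P$, where $(X,P)$ is the Markov process that follows \eqref{eq:sde}
between kicks. We compare it with the real run at the end.

Condition on $\zeta=\hat g-\nabla\HF(a)$, which satisfies $\|\zeta\|\le2$ and
$\E\|\zeta\|^2\le\alpha^2$. Let $\phi_i=\Br_i(\cdot,a)$ and $\phi=\Br(\cdot,a)$. These are
nonnegative convex functions, and $\nabla\phi_i(\omega)=\nabla f_i(\omega)-\nabla f_i(a)$. For
$0<\beta\le d/\alpha$ define
\begin{align*}
 \Psi&=\HF-\HF^*+\kappa\phi+\Lambda\dist(\cdot,\K)\ \ge\ \kappa\phi+(\Lambda-1)\dist(\cdot,\K),\\
 U&=\beta\big(\Psi+\ip\zeta\cdot\big)
   =\beta\big((1+\kappa)\phi+\ip{\hat g}\cdot+\Lambda\dist(\cdot,\K)\big)+\text{const}.
\end{align*}
The target of a phase is $\Pi_\beta\propto e^{-U(\B X)}\Gamma_X$. Its image under $\B$ is
$\pi_\beta\propto e^{-W}$, where $W(\omega)=U(\omega)+\|\omega\|^2/(2\sigma_0^2)$. We measure
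errors against
\[
 \cD=d\Big(1+\|\omega^*\|^2+\frac{\kappa\phi(\omega^*)}\alpha+\frac{\|\zeta\|^2}{\alpha^2}\Big).
\]

\begin{lemma}\label{lem:gibbs}
For every law $\nu$ on $\R^d$,
\[
 \E_\nu\big[\beta\Psi+d\|\omega\|^2\big]\le2\KL(\nu\|\pi_\beta)+C\cD,\qquad
 \KL(\nu\|\pi_{2\beta})\le3\KL(\nu\|\pi_\beta)+C\cD .
\]
\end{lemma}

\begin{proof}
We have $|\beta\ip\zeta\omega|\le(d\|\omega\|^2+\cD)/2$. Hence $W(\omega^*)\le C\cD$,
$W\ge\beta\Psi+d\|\omega\|^2-\cD$, and $-U\le W/2+\cD$. By convexity,
\[
 \int e^{-W}=2^{-d}\int e^{-W((\omega+\omega^*)/2)}\,d\omega
 \ge2^{-d}e^{-W(\omega^*)/2}\int e^{-W/2}.
\]
So $\log\E_{\pi_\beta}e^{W/2}\le C\cD$, and \eqref{eq:dv} gives
$\E_\nu W\le2\KL(\nu\|\pi_\beta)+C\cD$. This proves the first claim. The second follows from
$\KL(\nu\|\pi_{2\beta})=\KL(\nu\|\pi_\beta)+\E_\nu U+\log\E_{\pi_\beta}e^{-U}$ and $U\le W$.
\end{proof}

Consider one phase whose input has relative entropy $H<\infty$ with respect to $\pi_\beta$. Let
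$\nu_t$ be the law of $(X(t),P(t))$, and put
\[
 H(t)=\KL\big(\nu_t\,\|\,\Pi_\beta\otimes\N(0,I)\big),\qquad
 Q(t)=\E\,\KL\big(\mathrm{law}(P(t)\mid X(t))\,\|\,\N(0,I)\big).
\]
The laws $\Pi_\beta$ and $\Gamma_X$ agree conditionally on $\B X$, so $H(0)=H$.

\begin{lemma}\label{lem:dissip}
For $t\le1$ we have $H(t)+4\gamma\int_0^tQ\le H+2$.
\end{lemma}

\begin{proof}
Up to a constant, $H(t)=\KL(\nu_t\|\Gamma)+\E U(\omega(t))$. The path $\omega(t)$ is absolutely
continuous and $U$ is convex, so the second term has derivative $\E\ip{\nabla U(\omega)}v$ for
almost every $t$. Let $g=d\nu_t/d\Gamma$. There are three contributions to the derivative of the
first term.

The diffusion \eqref{eq:sde} contributes $-\sum_j2\gamma_j\E\|\nabla_{P_j}\log g\|^2$. By the
log-Sobolev inequality conditionally on $X$, this is at most $-4\gamma Q(t)$.

A clock contributes its rate times the expected change of $\log g$ under its kick. The kick of
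sample $i$ applies $T$ to the coordinate $p$ of $P$ along $\B^\top\nabla\phi_i(\omega)$, and
$sp=\eta\ip{\nabla\phi_i(\omega)}v$. Apply Lemma~\ref{lem:kick} conditionally on $X$ and on the
orthogonal part of $P$. The sample clocks together contribute at most
\[
 -(1+\kappa)\beta\,\E\ip{\nabla\phi(\omega)}v+\lambda e^{-J}.
\]
The public kick is a plain shift of length at most $\Lambda^{-3}b(1+\Lambda)$. It contributes at
most
\[
 -\beta\,\E\ip{\hat g+\Lambda\nabla\dist(\omega,\K)}v+C\beta/\Lambda .
\]
The inner products cancel $\E\ip{\nabla U}v$. Each error term is at most $1$ when $C_1$ is large.

No regularity of the combined process is needed here. The computations apply separately to the
Gaussian semigroup of \eqref{eq:sde} and to the jump semigroup, whose generator is bounded on
$L^1$. Their Lie--Trotter products converge to $\nu_t$ in $L^1$, with uniformly bounded second
moments. The integrated inequality for $\KL(\cdot\|\Gamma)$ passes to the limit, because
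$\nabla U$ is bounded and both $\KL(\cdot\|\Gamma)$ and $Q$ are lower semicontinuous in the law.
\end{proof}

Next we bound the bias caused by the weights. Let $w_i$ be the weight of sample $i$ in the
current state. The kicks give $P$ the mean drift $-\B^\top\mathbf F$, where
\[
 \mathbf F=\beta\Big(\frac{1+\kappa}N\sum_iw_i\nabla\phi_i(\omega)+\hat g
 +\Lambda\nabla\dist(\omega,\K)\Big).
\]
For every $y$ we have $\ip{\nabla\phi_i(\omega)}{\omega-y}=\phi_i(\omega)-\phi_i(y)+\Br_i(y,\omega)$.
Recall that $\phi_i,\Br_i\ge0$, $|w_i-1|\le\kappa/8$ and $\kappa\phi\le\Psi$. Therefore
\begin{equation}\label{eq:force}
 \ip{\mathbf F}{\omega-y}\ge U(\omega)-U(y)+\frac\beta2\Br(y,\omega)
 -\frac\beta4\big(\Psi(\omega)+\Psi(y)\big).
\end{equation}

\begin{lemma}\label{lem:contract}
The law $\bar\nu$ of $X(\tau)$ satisfies $\KL(\bar\nu\|\Pi_\beta)\le H/6+C\cD$.
\end{lemma}

\begin{proof}
Write $\Pi_\beta\propto e^{-V}$ with $V(X)=U(\B X)+\frac12\sum_j\gamma_j^2\|X_j\|^2$. Let $\Phi$
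be a smooth function on $\R^{Jd}$ whose Hessian lies between two positive multiples of $I$. Put
$Y=\nabla\Phi(X)$, $A=\nabla^2\Phi(X)$, $Z=X-Y$, $m=\E[P\mid X]$, and
\[
 \mathcal R(X)=V(X)-V(Y)+\log\det A-\frac\beta4\big(\Psi(\B X)+\Psi(\B Y)\big).
\]
By Dynkin's formula,
\begin{align*}
 \frac d{dt}\E\ip PZ
 &=\E\Big[P^\top(I-A)P-\ip{\mathbf F}{\B X-\B Y}
   -\sum_j\ip{\gamma_j^2X_j+2\gamma_jm_j}{Z_j}\Big]\\
 &\le2Q(t)-\E\mathcal R(X)
   +\sum_j\E\Big[2\gamma_j\|m_j\|\|Z_j\|-\tfrac12\gamma_j^2\|Z_j\|^2\Big].
\end{align*}
Here we used \eqref{eq:gauss} conditionally on $X$, inequality \eqref{eq:force}, and the identity
$2\ip{X_j}{Z_j}=\|X_j\|^2-\|Y_j\|^2+\|Z_j\|^2$.

The function $(1-t)^2\E\ip PZ$ vanishes at $t=1$. It also vanishes at $t=0$, where $P$ is
centered and independent of $X$. Integrating its derivative and using $\gamma_j\ge1$, we get
\begin{align*}
 \frac13\E_{\bar\nu}\mathcal R
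 &\le\int_0^1\Big(2Q+\sum_j\E\Big[4(1-t)\gamma_j\|m_j\|\|Z_j\|
   -\tfrac12(1-t)^2\gamma_j^2\|Z_j\|^2\Big]\Big)dt\\
 &\le\int_0^1\big(2Q+8\E\|m\|^2\big)\,dt\ \le\ 18\int_0^1Q\,dt .
\end{align*}
By Lemma~\ref{lem:dissip}, $\E_{\bar\nu}\mathcal R\le14(H+2)/\gamma$ for every such $\Phi$.

By Lemma~\ref{lem:dissip} and convexity, $\KL(\bar\nu\|\Pi_\beta)$ is finite. Let $\Phi_0$ be the
potential of Theorem~\ref{thm:brenier} from $\bar\nu$ to $\Pi_\beta$ conditioned on a large ball
$\mathcal O$. Take $\Phi$ to be a mollification of $\Phi_0$ plus $\iota\|X\|^2/2$, with
$\iota>0$. As the mollification shrinks, the gradient and Hessian converge almost everywhere to
$\nabla\Phi_0+\iota X$ and $\nabla^2\Phi_0+\iota I$. Fatou's lemma applies to
$\log\det A\ge Jd\log\iota$, and the other terms are dominated by a multiple of $1+\|X\|^2$. Now
drop $\iota I$ from the determinant and let $\iota\to0$. The bound on $\E_{\bar\nu}\mathcal R$
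therefore holds for $\Phi_0$. For $\Phi_0$, Theorem~\ref{thm:brenier} gives
\[
 V(X)-V(Y)+\log\det A=\log\frac{\bar\nu(X)}{\Pi_\beta(X)}+\log\Pi_\beta(\mathcal O).
\]
Letting the ball grow and applying Lemma~\ref{lem:gibbs}, we obtain
\[
 \KL(\bar\nu\|\Pi_\beta)
 \le\frac{14(H+2)}\gamma+\frac\beta4\big(\E_{\bar\nu}\Psi(\B X)+\E_{\pi_\beta}\Psi\big)
 \le\frac{14H}\gamma+\frac12\KL(\bar\nu\|\Pi_\beta)+C\cD .
\]
Since $28/\gamma\le1/6$, the claim follows.
\end{proof}

A point of small excess risk can be a poor anchor, because its subgradients may be large. The
next lemma shows that the point at a random time is a good anchor in expectation.

\begin{lemma}\label{lem:anchor}
$\beta\,\E\Br(\omega^*,\omega(\tau))\le C(H+\cD)$.
\end{lemma}

\begin{proof}
Under $\Pi_\beta\otimes\N(0,I)$, each of $P_1$, $v/b$ and $X_1-b_1\omega/(\gamma\sigma_0)^2$ is a
centered isotropic Gaussian in $\R^d$ with variance at most $1$ per coordinate. Also
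$b_1/(\gamma\sigma_0)^2\le\sqrt d$. So \eqref{eq:gauss} and Lemmas~\ref{lem:gibbs}
and~\ref{lem:dissip} give, at every time,
\[
 \E\big[\|P_1\|^2+\|X_1\|^2+d\|v\|^2+d\|\omega\|^2+\beta\Psi(\omega)\big]\le C(H+\cD).
\]
Since $b_1=d^{-1/2}$,
\[
 \frac d{dt}\sqrt d\,\E\ip{P_1}{\omega-\omega^*}
 =\sqrt d\,\E\big[\ip{P_1}v-\ip{\gamma^2X_1+2\gamma P_1}{\omega-\omega^*}\big]
 -\E\ip{\mathbf F}{\omega-\omega^*}.
\]
Multiply by $3(1-t)^2$ and integrate by parts. By Cauchy--Schwarz,
$\E\ip{\mathbf F}{\omega-\omega^*}\le C(H+\cD)$ at time $\tau$. Now apply \eqref{eq:force} with
$y=\omega^*$. We have $U(\omega^*),\beta\Psi(\omega^*)\le C\cD$ and
$-U(\omega)\le d\|\omega\|^2+\cD$, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
\emph{Privacy.} The statistic $\nabla\HF(a)$ has sensitivity $2/N$, so $\hat g$ is
$(C\sqrt{dL}/(\alpha N),e^{-L})$-DP. Given $a$ and $\hat g$, the data rule depends on $S$ only
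through the sample that rings. By Theorem~\ref{thm:meta}, phase $l$ has
$\epsilon'\le C\beta_l\sqrt{L/d}/N$. Since $\sum_l\beta_l\le2d/\alpha$, composition gives the
claim.

\emph{Queries.} Step 2 makes at most $\sum_l(4\beta_l/\eta+J)\le8d/(\alpha\eta)+J^2$ queries. The
definition of $\eta$ and the bound on $L\Theta$ give the claim.

\emph{The ideal run.} Let $H_l=\KL(\mathrm{law}(\omega_l)\|\pi_{\beta_l})$, with
$\beta_0=2^{-J}d/\alpha$. For large $C_1$, the function $U$ is $1$-Lipschitz at $\beta=\beta_0$.
Hence $H_0\le\E\|\omega_0\|+\log\E e^{\|\omega_0\|}\le C$. Lemmas~\ref{lem:gibbs}
and~\ref{lem:contract} give $H_l\le H_{l-1}/2+C\cD$. Thus $H_l\le C\cD$, and $H\le C\cD$ in every
phase. Since $\HF(\proj\omega)-\HF^*\le\Psi(\omega)$, Lemmas~\ref{lem:gibbs} and~\ref{lem:anchor}
give $\E\gap(\omega_J)\le C\alpha\cD/d$. Averaging over $\zeta$ gives the required bound.

\emph{The real run.} Use the same randomness in both runs. Then $a^+$ equals the ideal
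$\omega_J$ unless one of the following events occurs. Below, $\mathrm{poly}$ is a polynomial in
$\bar N$ and $J$ that does not depend on $C_1$. Note that $\cD\le\mathrm{poly}$.
\begin{itemize}
\item Some phase exceeds its limit on rings. A Poisson variable $n$ of mean $\lambda$ has
$\E2^n=e^\lambda$, so this has probability at most $J2^{-J}$.
\item In some phase, two ring times, or a ring time and $\tau$, are within $2^{1-J}$ of each
other. The total rate is at most $\mathrm{poly}\cdot\Lambda^3$, so this has probability at most
$\mathrm{poly}\cdot\Lambda^62^{-J}$.
\item The ideal position is at distance at least $r$ from $\K$ when a sample rings, or at the end
of the last phase. By Lemmas~\ref{lem:gibbs} and~\ref{lem:dissip}, the position at any fixed time
is that far with probability at most $C\cD/(\beta\Lambda r)$. Samples ring at total rate at most
$2\beta/\eta$. So this event has probability at most $\mathrm{poly}/\Lambda$.
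\end{itemize}
For large $C_1$ the total probability is at most $\bar N^{-2}$. Since $\gap(a^+)\le C\bar N$
always, these events add at most $C/\bar N\le C\alpha$ to the expectation.
\end{proof}

\subsection{General and Strongly Convex Functions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha=C_2\rho$ for a large constant $C_2$. In the convex case, rescale so that $G=D=1$. In
the strongly convex case, rescale so that $G=\mu=1$. Then $D\le4$, by comparing strong convexity
with the Lipschitz bound at the midpoint of a diameter. Any point of $\K$ is good enough if
$\alpha\ge1$, and also if $D\le\alpha^2$ in the strongly convex case. We exclude these cases. Then
$d$, $\log(1/\delta)$, $1/\alpha$ and $1/r$ are all $N^{O(1)}$.

Let $q_m=2^{(5/4)^m}$ for $m\ge0$, and define
\[
 (A_m,R_m)=
 \begin{cases}
 (\alpha q_m,\ 1)&\text{in the convex case},\\
 (\alpha^2q_m,\ \alpha\sqrt{q_{m+1}})&\text{in the strongly convex case}.
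 \end{cases}
\]
Let $M$ be the least index with $A_M\ge4$, so $M=O(\log\log N)$. Start from any $a_M\in\K$. For
$m=M-1,\dots,0$, move the origin to $\proj a_{m+1}$ and divide lengths and losses by $R_m$. In
these coordinates, obtain $a_m$ by running $\EPOCH$ from the anchor $a_{m+1}$ with
\[
 \alpha_m=\frac{A_m}{6C_*R_m},\qquad \kappa_m=\frac{A_m}{2C_*A_{m+1}},\qquad
 L_m=(m+1)\log(6/\delta).
\]
Return $\proj a_0$. We have $\alpha_m,\kappa_m\le1$, and one value $\bar N=N^{O(1)}$ serves for all
epochs. So $J=O(\log N)$.

\emph{Utility.} We show that $\E\gap(a_m)\le A_m$. Initially
$\gap(a_M)=\ip{\nabla\HF(a_M)}{a_M-\omega^*}\le4$. Assume the claim for $m+1$. Then
$\E\|\proj a_{m+1}-\omega^*\|^2\le2R_m^2$, by the diameter bound in the first case and by strong
convexity in the second. In the original coordinates, Theorem~\ref{thm:epoch} gives
\[
 \E\gap(a_m)\le C_*(3\alpha_mR_m+\kappa_mA_{m+1})=A_m .
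\]
The final excess risk is at most $A_0$, which is $2\alpha$ or $2\alpha^2$.

\emph{Privacy.} In both cases $\alpha_m\ge c\alpha q_m^{3/8}$. The first privacy parameters sum to
at most
\[
 \frac{C\sqrt{d\log(1/\delta)}}{\alpha N}\sum_{m\ge0}\sqrt{m+1}\,q_m^{-3/8}\le\epsilon
\]
for large $C_2$. The second parameters sum to at most $\sum_m3e^{-L_m}\le\delta$.

\emph{Queries.} We also have $\kappa_m\alpha_m\ge c\alpha q_m^{1/8}$. Hence the total is
\[
 O\Big(M(N+J^2)+\frac{\sqrt{dJ}}\alpha+\frac{\sqrt{d\log(1/\delta)\log J}}\alpha\Big)
 =O\Big(N\log\log N+\epsilon N\sqrt{\frac{\log N}{\log(1/\delta)}}\Big). \qedhere
\]
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\subsection{The Instance}

Let
\[
 \ell=\lfloor\tfrac14\log_4\log N\rfloor,\qquad n=\lfloor\log^{3/2}N\rfloor,\qquad
 m_k=\lfloor N^{4^{-k}}\rfloor\quad(1\le k\le\ell),\qquad m_{\ell+1}=0 .
\]
For large $N$ we have $\ell n\le\log^2N$ and $m_\ell\ge\exp(\log^{3/4}N)-1$. Let $\K$ be the
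product of $\ell$ unit balls of $\R^n$, with any remaining coordinates set to zero. In this
section $\omega_k$ denotes the $k$-th block of $\omega$.

Independently for each \emph{layer} $k$, choose a uniform subset $I_k\subset[N]$ of size $m_k$ and
independent vectors $z_{k,i}\sim\N(0,I/n)$ for $i\in I_k$. Let
$e_k=m_k^{-1/2}\sum_{i\in I_k}z_{k,i}$. For $i\in I_k$ define
\[
 a_{1,i}(\omega)=3-\ip{z_{1,i}}{\omega_1},\qquad
 a_{k,i}(\omega)=10\ip{e_{k-1}}{\omega_{k-1}}-5-\ip{z_{k,i}}{\omega_k}\quad(k\ge2).
\]
The losses are $f_i=\sum_{k=1}^\ell f_{k,i}$, where
\[
 f_{k,i}=\begin{cases}\max\{13\dist(\cdot,\K),\,a_{k,i}\}&\text{if }i\in I_k,\\
 13\dist(\cdot,\K)&\text{otherwise.}\end{cases}
\]
The oracle adds subgradients of the terms. It uses one fixed subgradient of $13\dist(\cdot,\K)$
whenever that function attains the maximum.

Let $\mathcal G$ be the event that all $\|z_{k,i}\|\le2$ and all $\|e_k\|\in[0.9,1.1]$. Each
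condition fails with probability $e^{-\Omega(n)}$, so $\Pr[\mathcal G]=1-o(1)$. On $\mathcal G$,
each $a_{k,i}$ is $13$-Lipschitz. The instance then has $G=13\ell$ and $D=2\sqrt\ell$.

\begin{lemma}\label{lem:instance}
On $\mathcal G$ the following hold.
\begin{enumerate}
\item If $k\ge2$ and $\ip{e_{k-1}}{(\proj\omega)_{k-1}}\le1/4$, then
$a_{k,i}(\omega)<13\dist(\omega,\K)$ for all $i\in I_k$.
\item If $\omega\in\K$ and $\ip{e_\ell}{\omega_\ell}\le1/4$, then
$\HF(\omega)-\HF^*\ge\sqrt{m_\ell}/(2N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, $a_{k,i}(\proj\omega)\le2.5-5+2<0$ and $a_{k,i}$ is $13$-Lipschitz. For the
second, on $\K$ we have
\[
 N\HF(\omega)\ge\sum_k\sum_{i\in I_k}a_{k,i}(\omega)
 =\text{const}-\sum_k\big(\sqrt{m_k}-10m_{k+1}\big)\ip{e_k}{\omega_k}.
\]
The coefficients $\sqrt{m_k}-10m_{k+1}$ are positive for large $N$. So the right side is minimized
at $\omega_k=e_k/\|e_k\|$. At that point all $a_{k,i}$ are nonnegative, and equality holds. Hence
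$N(\HF(\omega)-\HF^*)\ge\sqrt{m_\ell}\,(\|e_\ell\|-\ip{e_\ell}{\omega_\ell})$.
\end{proof}

\subsection{Each Layer Costs a Pass}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T=\lfloor N/1000\rfloor$. Stop the algorithm after $\ell T$ queries, and split these into
$\ell$ rounds of $T$ queries. Run it against a simulated oracle that, in round $k$, replaces every
$f_{k',i}$ with $k'>k$ by $13\dist(\cdot,\K)$. Treat the output, if there is one, as a further
point of the current round. We claim that with probability $1-o(1)$,
\begin{equation}\label{eq:hidden}
 \ip{e_k}{(\proj\omega)_k}\le1/4\quad
 \text{for every $k$ and every point $\omega$ of rounds $1,\dots,k$.}
\end{equation}

Fix $k$, and condition on the earlier layers and on the coins of the algorithm. Before round $k$,
the transcript is independent of layer $k$. In round $k$, a query to index $i$ depends on layer
$k$ only through whether $i\in I_k$ and, if so, through $z_{k,i}$. Reveal this information in full
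at each such query.

The number of members of $I_k$ found in round $k$ is dominated by a hypergeometric variable of
mean at most $m_k/1000$. It exceeds $m_k/400$ with probability $e^{-\Omega(m_k)}$. In order of
discovery, the vectors $z_{k,i}$ are independent Gaussians. So with probability
$1-Ne^{-\Omega(n)}$, every initial sum of at most $m_k/400$ of them has norm at most
$\sqrt{m_k}/10$.

When a point $\omega$ is chosen, the sum of the undiscovered vectors is conditionally a centered
Gaussian with covariance at most $(m_k/n)I$. Its inner product with $(\proj\omega)_k$ exceeds
$\sqrt{m_k}/10$ with probability at most $e^{-n/200}$. Outside these events, the left side of
\eqref{eq:hidden} is at most $1/5$. A union bound over layers and points proves the claim.

On $\mathcal G$ and \eqref{eq:hidden}, the first part of Lemma~\ref{lem:instance} shows that every
simulated answer is the true answer. So the true and simulated runs coincide. Draw the instance
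conditioned on $\mathcal G$, and suppose the algorithm makes at most $\ell T/4$ queries in
expectation. By Markov's inequality, with probability at least $3/4-o(1)\ge1/2$ it halts within
$\ell T$ queries at a point with $\ip{e_\ell}{\omega_\ell}\le1/4$. By the second part of the lemma,
its expected excess risk is at least
\[
 \frac{\sqrt{m_\ell}}{4N}=\frac{GD}N\cdot\frac{\sqrt{m_\ell}}{104\,\ell^{3/2}}
 \ge\frac{GD\,e^{\sqrt{\log N}}}N .
\]
Finally $\ell T/4=\Omega(N\log\log N)$, and rescaling gives arbitrary $G$ and $D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bounds are Theorem~\ref{thm:main}. In the stated range $\rho=o(e^{\sqrt{\log N}}/N)$, so
Theorem~\ref{thm:lower} gives the lower bound for convex losses. For strongly convex losses, add
$\frac\mu2\|\omega\|^2$ with $\mu=G\rho/D$ to each loss of the hard instance. The new losses are
$3G$-Lipschitz on $\K_r$. Excess risk $O(G^2\rho^2/\mu)$ for them implies excess risk $O(GD\rho)$
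for the original instance.
\end{proof}

\begin{thebibliography}{DNPR10}

\bibitem[AFKT21]{afkt21} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar.
Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. arXiv:2103.01516.

\bibitem[BFGT20]{bfgt20} R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar.
Stability of stochastic gradient descent on nonsmooth convex losses. arXiv:2006.06914.

\bibitem[BFR19]{bfr19} J.~Bierkens, P.~Fearnhead, and G.~Roberts.
The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data.
\emph{Annals of Statistics}, 2019.

\bibitem[BST14]{bst14} R.~Bassily, A.~Smith, and A.~Thakurta.
Private empirical risk minimization: Efficient algorithms and tight error bounds. \emph{FOCS}, 2014.

\bibitem[CBP09]{cbp09} M.~Ceriotti, G.~Bussi, and M.~Parrinello.
Langevin equation with colored noise for constant-temperature molecular dynamics simulations.
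\emph{Physical Review Letters}, 2009.

\bibitem[CGST23]{cgst23} C.~A.~Choquette-Choo, A.~Ganesh, T.~Steinke, and A.~Thakurta.
Privacy amplification for matrix mechanisms. arXiv:2310.15526.

\bibitem[CJJ$^+$23]{cjj23} Y.~Carmon, A.~Jambulapati, Y.~Jin, Y.~T.~Lee, D.~Liu, A.~Sidford, and
K.~Tian. ReSQueing parallel and private stochastic convex optimization. arXiv:2301.00457.

\bibitem[CSS11]{css11} T.-H.~H.~Chan, E.~Shi, and D.~Song.
Private and continual release of statistics. \emph{ACM TISSEC}, 2011.

\bibitem[DNPR10]{dnpr10} C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum.
Differential privacy under continual observation. \emph{STOC}, 2010.

\bibitem[DR14]{dr14} C.~Dwork and A.~Roth.
\emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.

\bibitem[GLL22]{gll22} S.~Gopi, Y.~T.~Lee, and D.~Liu.
Private convex optimization via exponential mechanism. \emph{COLT}, 2022.

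\bibitem[JZ13]{jz13} R.~Johnson and T.~Zhang.
Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.

\bibitem[KLL21]{kll21} J.~Kulkarni, Y.~T.~Lee, and D.~Liu.
Private non-smooth empirical risk minimization and stochastic convex optimization in subquadratic
steps. arXiv:2103.15352.

\bibitem[KV06]{kv06} A.~T.~Kalai and S.~Vempala.
Simulated annealing for convex optimization. \emph{Mathematics of Operations Research}, 2006.

\bibitem[LL26]{ll26} B.~Li and J.~Lu.
Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin
dynamics. arXiv:2605.25083.

\bibitem[LP17]{lp17} G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Lu26]{lu26} J.~Lu.
A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.

\bibitem[MN25]{mn25} M.~Menart and A.~Nikolov.
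On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

\bibitem[MRZ23]{mrz23} P.~Monmarch\'e, M.~Rousset, and P.-A.~Zitt.
Exact targeting of Gibbs distributions using velocity-jump processes.
\emph{Stochastics and Partial Differential Equations: Analysis and Computations}, 2023.

\bibitem[SU16]{su16} T.~Steinke and J.~Ullman.
Between pure and approximate differential privacy.
\emph{Journal of Privacy and Confidentiality}, 2016.

\bibitem[Vil03]{vil03} C.~Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.

\bibitem[WS16]{ws16} B.~Woodworth and N.~Srebro.
Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:meta}}\label{app}

We show that one extra ring at a uniform time barely changes the law of the trajectory. We then
integrate over the rate of a clock.

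\paragraph{A tree of noises.}
At level $j$, consider the intervals $I=[l2^{-j},(l+1)2^{-j})$ with $-4\le l<2^j$. Let $I^+$ be the
union of the four intervals of the same length that follow $I$. Let the $Z_I$ be independent
$\R^d$-valued white noises on the sets $I^+$. Each time in $[0,1)$ lies in four of these sets at
each level. So we may realize $\dot W_j=\frac12\sum_IZ_I$, summing over level $j$.

Let $I_j(u)$ be the interval of level $j$ that contains $u$. The trajectory up to time $u$ uses
only those $Z_I$ for which $I$ ends by time $u$. In particular it does not depend on any
$Z_{I_j(u)}$.

\paragraph{A kick is a shift of the noise.}
On $[0,1]$ we have $\tilde h=\sum_{j=1}^Jh_j$, where $h_j(t)=h(t)[\chi(2^jt)-\chi(2^{j-1}t)]$ is
supported in $[2^{-j},4\cdot2^{-j}]$. Put
\[
 v_j=\frac{h_j''+2\gamma_jh_j'+\gamma_j^2h_j}{2b_j\sqrt{\gamma_j}} .
\]
From $|h(t)|\le b^2t$, $|h'(t)|\le b^2$ and $|h''(t)|\le Cb^2/t$ we get
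$\|v_j\|_{L^2}^2\le Cb^4/b_j^2\le C/(d\theta_j)$. The function $v_j(\cdot-u)$ is supported in
$I_j(u)^+$. By \eqref{eq:sde}, adding $-2k\,v_j(\cdot-u)$ to $Z_{I_j(u)}$ changes $\xi(t)$ by
$-h_j(t-u)k$.

Fix $x\in\Xi$, and let
\[
 s_j(u)=-2\,k(x,\omega(u),\dot\omega(u))\,v_j(\cdot-u).
\]
An extra ring of $x$ at time $u$ gives the same trajectory as adding $s_j(u)$ to $Z_{I_j(u)}$ for
all $j$. This follows by induction over the later rings, since their kicks are functions of the
trajectory. The shifts do not depend on the noises being shifted. By the Cameron--Martin formula,
the extra ring has the same effect as weighting the original run by $e^{S_J(u)}$, where
\[
 S_j(u)=\sum_{i\le j}\Big(\ip{s_i(u)}{Z_{I_i(u)}}-\tfrac12\|s_i(u)\|_{L^2}^2\Big),\qquad S_0(u)=0.
\]
Define $M_x=\int_0^1e^{S_J(u)}\,du$. With $\sigma=C\eta\sqrt{L/d}$ we have
$\|s_j(u)\|_{L^2}^2\le\sigma^2/(L\theta_j)$. The hypothesis on $\eta$ ensures
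$\sigma^2\Theta\le384^{-2}$. Therefore
\begin{equation}\label{eq:sens}
 \|s_j(u)\|_{L^2}^2\le\frac1L\min\Big\{\sigma^2j^2,\ \frac{\min\{j,L\}}{384^2}\Big\}.
\end{equation}

\begin{lemma}\label{lem:cascade}
Conditionally on the clocks and the initial state, $\E(|M_x-1|-C\sigma)_+\le C\sigma e^{-L}$.
\end{lemma}

\begin{proof}
Split $e^{S_j(u)}=T_j(u)+R_j(u)$, where $T_j(u)=\exp(\min\{S_j(u),j/4\})$. Let $\E_j$ integrate over
$Z_{I_j(u)}$ only. Since $\E_je^{S_j(u)}=e^{S_{j-1}(u)}$,
\[
 M_x-1=\sum_{j=1}^J\int_0^1(T_j-\E_jT_j)\,du+\sum_{j=1}^J\int_0^1(R_j-\E_jR_j)\,du .
\]

Consider the second sum. Given the trajectory up to time $u$, the variable $S_j(u)$ has law
$\N(-V/2,V)$, where $V=\sum_{i\le j}\|s_i(u)\|_{L^2}^2\le j/4$. By \eqref{eq:sens},
\[
 \frac{j^2}V\ge\max\Big\{\frac L{\sigma^2j},\ 384^2j,\ 384^2L\Big\}\ge128\Big(j+L+\frac1\sigma\Big).
\]
The term $1/\sigma$ comes from the geometric mean of the first two entries. Hence, conditionally,
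\[
 \E R_j(u)\le\Pr[\N(V/2,V)>j/4]\le e^{-j^2/(128V)}\le\sigma e^{-j-L}.
\]
So the second sum has $L^1$ norm at most $2\sigma e^{-L}$.

For the first sum, fix $j$ and condition on the noises of all other levels. Reveal the $Z_I$ of
level $j$ from left to right. For $u\in I$, both $S_{j-1}(u)$ and $s_j(u)$ are determined before
$Z_I$ is revealed. So the variables $\int_I(T_j-\E_jT_j)\,du$ are martingale differences. By
\eqref{eq:sens}, each is Lipschitz under $L^2$ shifts of $Z_I$, with constant
$2^{-j}e^{j/4}\sigma j/\sqrt L$. By Gaussian concentration it is conditionally sub-Gaussian with
this parameter. Their sum is sub-Gaussian with parameter $2^{-j/2}e^{j/4}\sigma j/\sqrt L$.

Since $e^{1/4}<\sqrt2$, these parameters sum over $j$ to $C\sigma/\sqrt L$. By H\"older's
inequality, the whole first sum is sub-Gaussian with this parameter. Integrating its tail beyond a
large multiple of $\sigma$ gives at most $C\sigma e^{-L}$.
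\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Let $S'$ arise from $S$ by replacing $x$ with $x'$. For $0\le y\le\lambda/N$, give $x$ a clock of
rate $\lambda/N-y$ and $x'$ a clock of rate $y$. Let $p(y)$ be the probability that the output lies
in a given set $E$. The perturbation formula for finite Poisson processes
\cite[Chapter 19]{lp17} states that
\[
 p'(y)=\int_0^1\Big(\Pr[E\text{ with an extra ring of }x'\text{ at }u]
 -\Pr[E\text{ with an extra ring of }x\text{ at }u]\Big)du .
\]
Runs that exceed the limit on rings return $\omega_{\rm in}$ in both terms, and cancel. Let $E^\circ$
be the event that there is room for one more ring and $\omega(\tau)\in E$. Then
$\Pr[E^\circ]\le p(y)$, and Lemma~\ref{lem:cascade} gives
\[
 |p'(y)|=\big|\E[(M_{x'}-M_x)\mathbf 1_{E^\circ}]\big|\le C\sigma\big(p(y)+e^{-L}\big).
\]
Integrating, $p(0)+e^{-L}\le e^{\epsilon'}(p(\lambda/N)+e^{-L})$ with $\epsilon'=C\sigma\lambda/N$.
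This is the claimed guarantee.
\end{proof}

\end{document}
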